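# Matroid matchings and the power of simulated annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Metropolis process for monomer–dimer systems is studied on the matchings of an arbitrary matroid given by an independence oracle. Any two such matchings are shown to be joined by a path on which the weight never falls below that of the lighter endpoint by more than three times the largest positive weight of a pair. A coding argument turns this fact into a bound on conductance.

Suppose there are $m$ pairs and the largest matching has size $r$. The bound gives a randomised approximation scheme for the partition function whose runtime is $2^{O(r)}$ times a polynomial in the input size, the largest activity and $1/\varepsilon$. It also shows that, for weights in $[1,\rho]$, annealing at a fixed temperature finds a $(1-\varepsilon)$-optimal matching in $m^{O(\rho/\varepsilon)}$ steps.

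Finally, consider any class of packing problems with bounded positive integer weights that is closed under duplication of elements. The worst-case ratio approached by polynomial-time annealing, with a monotone schedule fixed in advance, is proved to equal the ratio approached by local search with bounded exchanges.

**Key words.** matroid matching, matroid parity, counting problems, Markov chains, conductance, canonical paths, simulated annealing, local search

**AMS subject classifications.** 05B35, 60J10, 68W20, 68W25

## 1. Summary.

Let the ground set of a matroid be divided into $m$ disjoint *pairs*. A *matching* is a set of pairs whose union is independent. Matchings in a graph arise from a partition matroid on the half-edges, and common independent sets of two matroids arise from their direct sum. Unlike these two special cases, the general problem is intractable. Deciding whether a matching of size $k$ exists requires $\Omega\big(\binom mk\big)$ calls to an independence oracle [14], [21].

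Jerrum and Sinclair [15] proved that a Metropolis process on the matchings of a graph is rapidly mixing. They deduced an approximation scheme for the monomer–dimer partition function with unary weights. They also deduced the theorem of Sasaki and Hajek [23] that simulated annealing finds a nearly maximum matching in polynomial time. Their paper closes by asking which other structures yield to path counting, and by hoping for a general explanation of annealing. We address both matters here.

Their paths are built by unwinding the alternating components of a symmetric difference, and their analysis encodes the endpoints of a path by a complementary matching. Matroids have no such components, and the complementary set need not be independent. Progress has instead come from log-concave polynomials. These led to an approximation scheme for the bases of one matroid [1], and schemes for the common bases of two matroids have recently followed [5], [22]. Chen and Liu [5] also prove rapid mixing on common independent sets. These results concern the bipartite situation, in which every pair joins two separate matroids.

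We show that good paths exist in every matroid. For any weights $w(e)\le W$, where $W\ge0$, one can move between two matchings by single insertions and deletions without falling more than $3W$ below the lighter of the two (Theorem 3.1). Thus the depth of every local optimum, the parameter governing Hajek's asymptotic theory of annealing [11], is bounded independently of the size of the instance. Unweighted reconfiguration of matroid matchings was studied earlier in [2].

A bound on depth for one weight function gives little control of conductance, because the usual estimate loses a factor of the number of states. We use the bound for *all* weight functions. Each pair of endpoints receives its own weights, made from conditional probabilities, and a path that is heavy for these weights permits a short encoding of its endpoints. The resulting conductance bound (Theorem 4.1) has two consequences. Write $r$ for the largest size of a matching.

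(a) The partition function can be approximated within ratio $1+\varepsilon$ in time $2^{O(r)}$ times a polynomial in the input size, the largest activity and $1/\varepsilon$ (Corollary 4.2). In particular this applies to the number of matchings. By contrast, finding a matching of size $r$ may require about $\binom mr$ oracle calls.

(b) Small sets of states have inverse polynomial conductance, for every $r$. Hence for weights in $[1,\rho]$ the process finds a $(1-\varepsilon)$-optimal matching in $m^{O(\rho/\varepsilon)}$ steps (Theorem 5.1). For unit weights the exponent has the best order possible for any oracle algorithm.

The scheme in (a) is fully polynomial for unary activities when $r=O(\log m)$. We do not obtain a fully polynomial scheme for unrestricted $r$.

Approximation schemes for the optimisation problem are already known. Lee, Sviridenko and Vondrák [19] gave one for unit weights, with exchanges of size exponential in $1/\varepsilon$; Hamada and Iwata [12] reduced this size to $\lceil1/\varepsilon\rceil$ for linear matroids. Weights were treated by Soto [25] for strongly base orderable matroids, and recently in general in [26, §9]. The point of (b) is that the plain Metropolis process does the job. A result of this kind is known for minimum spanning trees [8].

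Our last result concerns packing problems in general. For bounded positive integer weights, polynomial-time annealing does as well in the worst case as local search with exchanges of any fixed size. If the class of instances is closed under duplication of elements, no monotone schedule fixed in advance beats the limiting ratio of such searches (Theorem 6.1).

Section 2 collects the facts we need about Markov chains. The paths are constructed in § 3 and the conductance is estimated in § 4. Sections 5 and 6 treat annealing, and § 7 lists some open problems.

## 2. Markov chains and the conductance of small sets.

A *packing system* is a family $\mathcal F$ of subsets of a set $E$ that is closed under taking subsets. The matchings of a matroid form one, with $E$ the set of pairs. We assume $m=|E|\ge2$, and write $r\ge1$ for the largest size of a member of $\mathcal F$. Symmetric difference is denoted by $\oplus$.

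Given *activities* $c(e)>0$, put
$$c(M)=\prod_{e\in M}c(e),\qquad Z=\sum_{M\in\mathcal F}c(M),\qquad \pi(M)=\frac{c(M)}{Z},$$
and $c_{\max}=\max\{1,\max_e c(e)\}$. Note that $\pi(\emptyset)=1/Z$ and $\ln Z\le m\ln(2c_{\max})$.

The *Metropolis process* $(M_t)$ starts at $\emptyset$. In state $M$ it does nothing with probability $\frac12$. Otherwise it picks $e\in E$ uniformly, and then:

(i) if $e\in M$, it deletes $e$ with probability $\min\{1,1/c(e)\}$;

(ii) if $e\notin M$ and $M+e\in\mathcal F$, it inserts $e$ with probability $\min\{1,c(e)\}$.

The transition matrix $P$ is reversible with respect to $\pi$, and its eigenvalues are nonnegative. A transition between distinct states carries the flow
$$Q(M,M')=\pi(M)P(M,M')=\frac{\min\{\pi(M),\pi(M')\}}{2m}.\tag{1}$$
The *conductance* of a nonempty set $S$ of states is
$$\Phi(S)=\frac1{\pi(S)}\sum_{M\in S,\ M'\notin S}Q(M,M').$$

Norms and inner products are taken in $L^2(\pi)$, and $\mathcal E(f)=\langle f,(I-P)f\rangle$. We use two standard forms of Cheeger's inequality [18], [24].

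**LEMMA 2.1.** (a) *If $f\ge0$ vanishes outside $U$, and $\Phi(S)\ge\varphi$ for all nonempty $S\subseteq U$, then $\mathcal E(f)\ge\varphi^2\|f\|^2/2$.*

(b) *If $\Phi(S)\ge\varphi$ whenever $0<\pi(S)\le\frac12$, then the law of $M_t$ is within total variation distance $\sqrt Z\,(1-\varphi^2/2)^t$ of $\pi$.* □

If only small sets are known to have large conductance, the process still avoids events that are very unlikely in equilibrium. The following is an instance of the spectral profile method [10].

**LEMMA 2.2.** *Suppose $\Phi(S)\ge\varphi>0$ whenever $0<\pi(S)\le s$, where $s\le\frac12$. Then for all $t\ge4\varphi^{-2}\ln Z$ and every set $A$ of states,*
$$\Pr(M_t\in A)^2\le 4\pi(A)/s.$$

*Proof.* Let $f_t$ be the density of $M_t$ with respect to $\pi$, and let $N_t=\|f_t\|^2$. Then $N_0=Z$ and $N_{t+1}\le N_t-\mathcal E(f_t)$.

Suppose $N_t>4/s$, and put $g=\max\{f_t-N_t/4,0\}$. By Markov's inequality the support of $g$ has measure at most $s$. Since $g^2\ge f_t^2-f_tN_t/2$, we have $\|g\|^2\ge N_t/2$. Lemma 2.1(a) gives
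$$\mathcal E(f_t)\ge\mathcal E(g)\ge\varphi^2N_t/4.$$
So $N_t$ shrinks by a factor $1-\varphi^2/4$ at each step until it is at most $4/s$, and this happens within the stated time. Now apply the Cauchy–Schwarz inequality. □

## 3. Canonical paths for matroid matchings.

For real weights $w$ on the pairs, write $w(M)=\sum_{e\in M}w(e)$. Say that $M$ lies *between* $X$ and $Y$ if $X\cap Y\subseteq M\subseteq X\cup Y$. A *path* is a sequence of matchings in which consecutive terms differ by one pair.

**THEOREM 3.1.** *Let $X,Y$ be matchings in any matroid. Let $W\ge0$, and suppose $w(e)\le W$ for all $e\in X\oplus Y$. Then there is a path from $X$ to $Y$ on which every matching $M$ lies between $X$ and $Y$ and satisfies*
$$w(M)\ge\min\{w(X),w(Y)\}-3W.$$

The proof is by induction in a larger class of objects. A *valuation* on a finite set $V$ is a function $f:2^V\to\mathbb R\cup\{-\infty\}$ with the following property. Whenever $f(S)$ and $f(T)$ are finite and $i\in S\oplus T$, there is $j\in S\oplus T$, $j\ne i$, such that
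$$f(S)+f(T)\le f(S\oplus ij)+f(T\oplus ij).\tag{2}$$
Here and below we omit braces around small sets. We call (2) *exchanging $S$ and $T$ at $i$*, and call $j$ the *partner* of $i$. These functions are the valuated delta-matroids of Dress and Wenzel [9]. Repeated exchange shows that all sets of finite value have sizes of the same parity.

We need two examples. The function equal to $0$ on the bases of a matroid and $-\infty$ elsewhere is a valuation, by the symmetric exchange theorem [3]. So is the function equal to $0$ on the even subsets of a three-element set and $-\infty$ on the odd ones.

The class of valuations is plainly closed under adding an affine function, taking direct sums, fixing an element to be present or absent, and *twisting*, which replaces $f(T)$ by $f(T\oplus A)$ for a fixed set $A$. It is also closed under *gluing* two elements. This last fact follows from work of Kobayashi, Murota and Tanaka [17]. We give a short direct proof at the end of the section.

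**LEMMA 3.2.** *If $f$ is a valuation on $V\cup\{a,b\}$, where $a,b\notin V$, then $g(T)=\max\{f(T),f(T+ab)\}$ is a valuation on $V$.*

Now let $V$ consist of two *terminals* $j,k$ together with some disjoint pairs. A set *breaks* a pair if it contains exactly one of its elements. We distinguish the following subsets of $V$.

- A set of *type $j$* contains $j$ but not $k$, and breaks no pair. *Type $k$* is defined symmetrically.
- An *inner* set contains neither terminal and breaks exactly one pair.
- An *outer* set contains both terminals and breaks exactly one pair.

Inner sets will form the path. Outer sets take the place of the complementary matchings of [15].

**LEMMA 3.3.** *Let $f$ be a valuation on $V$. Suppose that $f$ has unique maximisers $X$ and $Y$ among the sets of types $j$ and $k$ respectively, both of finite value. Let $\mu$ be the maximum of $f$ over outer sets. Then there is a sequence $X=T_0,T_1,\dots,T_n=Y$, with $|T_i\oplus T_{i+1}|=2$, whose intermediate terms are inner and satisfy*
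$$f(T_i)+\mu\ge f(X)+f(Y).\tag{3}$$

*Proof.* By adding a small generic linear function, we may assume that the finite values of $f$ are distinct. The conclusion survives in the limit because there are only finitely many sequences without repetitions.

We use induction on the number of pairs. If there are none, take $n=1$. If $X$ and $Y$ agree on some pair, fix its elements accordingly. This does not increase $\mu$, so induction applies. Otherwise, after twisting by a union of pairs, we have $X=\{j\}$ and $Y=V-j$.

Exchange $X$ and $Y$ at $j$. The partner is not $k$, since $f(k)<f(Y)$ and $f(V-k)<f(X)$. The exchange therefore produces an inner set and an outer set. Let $T$ be the inner set of largest value, and put $\gamma=f(T)$. We have shown that
$$\gamma+\mu\ge f(X)+f(Y),$$
so $T$ satisfies (3). We shall route the sequence through $T$. Let $\{a,b\}$ be the pair broken by $T$, with $a\in T$.

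Fix any other pair $h$. We define a valuation $g$ on five elements $j,k,a,b,z$, in which $z$ records whether $h$ is broken. Take the direct sum of $f$ with the even-subset valuation on three new elements. Glue two of these to the two elements of $h$, and call the third $z$. Then glue each pair other than $h$ and $\{a,b\}$. Thus $g(S)$ is the largest value of $f$ on a set that

- agrees with $S$ on $j,k,a,b$,
- breaks $h$ if and only if $z\in S$, and
- breaks none of the remaining pairs.

In particular,
$$g(j)=f(X),\quad g(kab)=f(Y),\quad g(jab)<f(X),\quad g(k)<f(Y).\tag{4}$$

**CLAIM.** *Both $x=g(jaz)+f(Y)$ and $y=g(kaz)+f(X)$ are at most $\gamma+\mu$.*

Exchange $jaz$ and $kab$ at $z$, and likewise $kaz$ and $j$. This gives
$$x\le\max\{\,g(a)+g(jkabz),\ \ g(jka)+g(abz),\ \ g(jab)+g(kaz)\,\},$$
$$y\le\max\{\,g(a)+g(jkz),\ \ g(jka)+g(z),\ \ g(k)+g(jaz)\,\}.$$
In each line, each of the first two sums consists of the value of an inner set and the value of an outer set. It is therefore at most $\gamma+\mu$. By (4), the inequality $x>\gamma+\mu$ now forces $y>x$, and $y>\gamma+\mu$ forces $x>y$. The larger of $x$ and $y$ is thus at most $\gamma+\mu$, proving the claim.

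Consider first the sets containing neither $k$ nor $b$, and regard $j,a$ as terminals. This is an instance of the lemma with one pair fewer, and its maximisers are $X$ and $T$. By the claim, applied to every $h$, its outer sets have value at most $\gamma+\mu-f(Y)$. Induction gives a sequence from $X$ to $T$ whose intermediate terms have value at least
$$f(X)+\gamma-\big(\gamma+\mu-f(Y)\big)=f(X)+f(Y)-\mu.$$
These terms contain none of $j,k,a,b$, so they are inner sets of the original instance.

Next consider the sets containing $a$ but not $j$. Twist by $b$ and regard $b,k$ as terminals. The maximisers correspond to $T$ and $Y$. The outer sets correspond to those counted by $g(kaz)$ for the various $h$, so they have value at most $\gamma+\mu-f(X)$. Induction gives a sequence from $T$ to $Y$ satisfying (3). With the twist undone, its intermediate terms contain $a$ and $b$ but neither $j$ nor $k$, so they too are inner. Concatenate the two sequences. □

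*Proof of Theorem* 3.1. By decreasing the weights slightly and passing to a limit, we may assume that distinct matchings have distinct weights. Let $\mathcal I$ be the family of matchings between $X$ and $Y$.

It suffices to join each $A\in\mathcal I$, other than the heaviest, to a heavier member of $\mathcal I$ by a path in $\mathcal I$ whose weights are at least $w(A)-3W$. Repeating this step then joins both $X$ and $Y$ to the heaviest member.

Choose $B\in\mathcal I$ with $w(B)>w(A)$ and $A\oplus B$ minimal under inclusion. Among the matchings between $A$ and $B$, the heaviest is $B$ and the second heaviest is $A$.

Let $\ell=\max\{|A|,|B|\}$. Pad the smaller of $A,B$ to size $\ell$ with dummy pairs of weight zero, whose elements are added freely to the matroid. Then truncate the matroid to rank $2\ell$. The padded matchings give two bases $\hat A$ and $\hat B$. Assign to each element half the weight of its pair, and put $V=\hat A\oplus\hat B$. For $T\subseteq V$, let $f(T)$ be the weight of $\hat A\oplus T$ if this set is a base, and $-\infty$ otherwise. Then $f$ is a valuation. Among unions of pairs, its unique best set is $V$ and its unique second best is $\emptyset$.

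Take any pair $\{j,k\}$ in $V$ as the terminals, and apply Lemma 3.3 to $f$ twisted by $j$. The two maximisers correspond to $\hat A$ and $\hat B$. Inner and outer sets of finite value correspond to bases that break exactly two pairs. The non-dummy pairs contained in such a base form a matching $N$ between $A$ and $B$, and the weight of the base is at most $w(N)+W$. In particular $\mu\le w(B)+W$.

The lemma thus gives a sequence of bases from $\hat A$ to $\hat B$, each of weight at least $w(A)-W$. The associated matchings have weight at least $w(A)-2W$. Consecutive bases differ by the exchange of one element. Hence each of two consecutive matchings $N,N'$ has at most one pair that the other lacks. We pass from $N$ to $N'$ through $N\cap N'$, which has weight at least $w(A)-3W$. □

It remains to justify gluing.

*Proof of Lemma* 3.2. Suppose (2) fails for $g$ at $S,T,i$, with $|S\oplus T|$ as small as possible. This number is even, and is not $2$. After fixing elements and twisting, we may take $S=\emptyset$ and $T=V$, with $|V|\ge4$. After adding an affine function, we may take $g(\emptyset)=g(V)=0$.

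The failure of (2) says that $g(ij)+g(V-ij)<0$ for every $j\ne i$. Choose real numbers $q_j$ with $g(ij)+q_j<0$ and $g(V-ij)-q_j<0$. Since $|V|>2$, the equations $p_i+p_j=q_j$ and $\sum_{v\in V}p_v=0$ have a solution. Adding the linear function $p$, we may assume that
$$g(ij)<0\quad\text{and}\quad g(V-ij)<0\qquad(j\ne i).$$

No set $U\ne\emptyset,V$ maximises $g$. Indeed, minimality allows us to exchange $U$ at $i$ with $\emptyset$ if $i\in U$, and with $V$ if $i\notin U$. Either exchange produces a set of larger value than $U$. Hence
$$g(U)<0\qquad(U\ne\emptyset,V).\tag{5}$$

Twisting by $ab$ if necessary, assume $f(\emptyset)=0$. Then $f(V)<0$, for otherwise exchanging $\emptyset$ and $V$ would contradict (5). So $f(V+ab)=0$. Exchange $\emptyset$ and $V+ab$ at $a$. The partner is not $b$, because $f(ab)+f(V)<0$. Thus $f(U+a)$ is finite for some $U\subseteq V$. Choose $U$ to maximise this value.

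Exchanging $U+a$ and $\emptyset$ at $a$ gives $j\in U$ with
$$f(U+a)\le f(U-j)+f(aj)\le f(U-j)+f(U+a).$$
By (5), $U=\{j\}$. Exchanging $U+a$ and $V+ab$ at $b$ gives $k\in V\setminus U$ with
$$f(U+a)\le f(U+kab)+f(V-k+a)\le f(U+kab)+f(U+a).$$
By (5), $U+k=V$. So $|V|=2$, a contradiction. □

## 4. The partition function.

Throughout this section and the next, the states of the Metropolis process are the matchings of an arbitrary matroid.

**THEOREM 4.1.** *Let $0<\theta\le1$, and let $S$ be a set of states with $0<\pi(S)\le\frac12$. Suppose that either $\theta=1$ or $\pi(S)\le\frac12(\theta/21)^{2r}$. Then*
$$\Phi(S)\ge\frac{\theta^3\exp(-15\theta r)}{2^{14}\,m^4\,c_{\max}^3}.$$

We first record what this means for counting.

**COROLLARY 4.2.** *There is a randomised algorithm that, given an independence oracle, positive rational activities and $0<\varepsilon<1$, approximates $Z$ within ratio $1+\varepsilon$ with probability at least $\frac34$. Its runtime, including oracle calls, is $2^{O(r)}$ times a polynomial in the input size, $c_{\max}$ and $1/\varepsilon$.*

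*Proof.* A maximal matching has size at least $r/2$, so a suitable bound on $r$ can be found greedily. By Theorem 4.1 with $\theta=1$ and Lemma 2.1(b), we can sample from $\pi$ within variation distance $\delta$ in $2^{O(r)}\operatorname{poly}(m,c_{\max})\ln(2/\delta)$ steps. The same holds for any subset of the pairs.

Now use the standard reduction from counting to sampling [16]. Let $Z_i$ be the partition function on the first $i$ pairs, so that $Z_0=1$ and $Z_m=Z$. The ratio $Z_{i-1}/Z_i$ is the probability that pair $i$ is absent in the $i$th system, and is at least $1/(1+c_{\max})$. Polynomially many samples therefore estimate all these ratios with relative error at most $\varepsilon/(8m)$, with probability at least $\frac34$. The reciprocal of their product is the required estimate. □

*Proof of Theorem* 4.1. Draw $X$ from $\pi$ conditioned on $S$, and independently draw $Y$ from $\pi$ conditioned on the complement of $S$. Write $p$ and $q$ for their laws, so that
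$$p(X)=\pi(X)/\pi(S),\qquad q(Y)\le2\pi(Y).$$

Fix an ordering of the pairs. Let $a_e$ be the conditional probability that $e\in X$, given the restriction of $X$ to the earlier pairs. Define $b_e$ in the same way for $Y$. (Set these to zero on histories of probability zero.) Then
$$p(X)=\prod_{e\in X}a_e\prod_{e\notin X}(1-a_e),\qquad q(Y)=\prod_{e\in Y}b_e\prod_{e\notin Y}(1-b_e).$$

Call $(X,Y)$ *typical* if the following hold:

(i) $a_e\ge1/(16m)$ for all $e\in X$, and $b_e\ge1/(16m)$ for all $e\in Y$;

(ii) $\sum_e a_e\le8r$;

(iii) $\displaystyle\sum_{e\notin Y}\ln\frac1{1-b_e}+\sum_{e\in X\cap Y}\ln\frac1{b_e}\le6r$.

For each $e$, the probability that $e\in X$ and $a_e<1/(16m)$ is at most $1/(16m)$, and likewise for $Y$. So (i) fails with probability at most $\frac18$. The sum in (ii) has mean $\mathbb E|X|\le r$, so (ii) fails with probability at most $\frac18$.

Since $(1-b)\ln\frac1{1-b}\le b$, the first sum in (iii) has mean at most $\mathbb E|Y|\le r$. Since $b\ln\frac1b\le\frac12$ and $X,Y$ are independent, the second has mean at most $r/2$. So (iii) fails with probability at most $\frac14$. Altogether, $(X,Y)$ is typical with probability at least $\frac12$.

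For typical $(X,Y)$ define weights
$$w(e)=\begin{cases}\ln\big(\theta c(e)/b_e\big),&e\in Y\setminus X,\\ \ln\big(c(e)/(\theta a_e)\big),&e\in X\setminus Y,\\ 0,&\text{otherwise.}\end{cases}$$
By (i) these are at most $W=\ln(16mc_{\max}/\theta)$.

We have $\prod_{X\setminus Y}a_e\ge p(X)$, and (iii) gives $\prod_{Y\setminus X}b_e\le\exp(6r)\,q(Y)$. Therefore
$$\exp\big(w(Y)-w(X)\big)=\theta^{|X\oplus Y|}\,\frac{\pi(Y)}{\pi(X)}\,\frac{\prod_{X\setminus Y}a_e}{\prod_{Y\setminus X}b_e}\ \ge\ \frac{\theta^{2r}\exp(-6r)}{2\pi(S)}.$$
Since $\ln21>3$, either hypothesis of the theorem yields $w(Y)\ge w(X)-6\theta r$.

Take as the canonical path from $X$ to $Y$ a path supplied by Theorem 3.1 for these weights. Let $M$ be a state on it, and put $I=M\setminus X$ and $R=X\setminus M$. The inequality $w(M)\ge w(X)-6\theta r-3W$ rearranges to
$$p(X)q(Y)\le\frac{\pi(M)}{\pi(S)}\,\exp(6\theta r+3W)\,D_M(X,Y),\tag{6}$$
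where
$$D_M(X,Y)=q(Y)\prod_{e\in I}\frac{\theta}{b_e}\prod_{e\in R}\theta a_e .$$

**CLAIM.** *For each fixed matching $M$, the sum of $D_M(X,Y)$ over all typical $(X,Y)$ with $M$ between $X$ and $Y$ is at most $\exp(9\theta r)$.*

Consider a random procedure that knows $M$ and guesses $X$ and $Y$, one pair at a time in the fixed order. When it reaches $e$, its earlier guesses determine $a_e$ and $b_e$. It selects one of three options, with probability proportional to the mass shown.

| Option | Mass |
|---|---|
| $X$ agrees with $M$ at $e$, and $e\in Y$ | $b_e$ |
| $X$ agrees with $M$ at $e$, and $e\notin Y$ | $1-b_e$ |
| $X$ disagrees with $M$ at $e$, and $Y$ agrees | $\theta$ if $e\in M$, and $\theta a_e$ otherwise |

The total mass at $e$ is $1+\theta$ if $e\in M$, and $1+\theta a_e$ otherwise.

Fix a typical $(X,Y)$ with $M$ between $X$ and $Y$. Exactly one sequence of options produces it. The product of their masses is at least $D_M(X,Y)$, the only difference being the omission of the factors $1-b_e$ for $e\in R$. By (ii), the product of the total masses is at most
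$$\exp\Big(\theta|M|+\theta\sum_ea_e\Big)\le\exp(9\theta r).$$
The procedure therefore outputs $(X,Y)$ with probability at least $\exp(-9\theta r)D_M(X,Y)$. These probabilities sum to at most one, which proves the claim.

Put $L=\exp(15\theta r+3W)$. By (6) and the claim, the probability that $(X,Y)$ is typical and its path visits $M$ is at most $L\pi(M)/\pi(S)$. Apply this to both ends of a transition and use (1). The probability that $(X,Y)$ is typical and its path uses the transition $(M,M')$ is then at most $2mL\,Q(M,M')/\pi(S)$.

Every canonical path leaves $S$. Summing over the transitions out of $S$ gives $\frac12\le2mL\,\Phi(S)$, which is the stated bound. □

*Remarks.* (a) The matroid entered only through Theorem 3.1. The proof applies to any packing system with such paths, and any constant $\kappa$ in place of $3$ gives the factor $(\theta/(16mc_{\max}))^\kappa$.

(b) The polynomial dependence on $c_{\max}$ in Corollary 4.2 cannot be replaced by one on $\log c_{\max}$. The examples of [14], [21] have rank $2k$. Their bases are all the $2k$-sets that are not unions of pairs, together with at most one hidden union of $k$ pairs. Detecting that union takes $\Omega\big(\binom mk\big)$ queries, even with randomisation. With all activities equal to $4(m+1)^k$, its presence multiplies $Z$ by at least $4$. □

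## 5. An application: Heavy matchings by annealing.

Let the pairs have nonnegative weights $w(e)$ with maximum $w_{\max}>0$, and let OPT be the largest weight of a matching. *Annealing at inverse temperature $\beta$* is the Metropolis process with $c(e)=\exp(\beta w(e))$.

**THEOREM 5.1.** *Let $0<\varepsilon<1$ and $\beta=5\ln(10m)/(\varepsilon w_{\max})$. There is an absolute constant $C$ such that, in every matroid and for every $t\ge m^{C/\varepsilon}$,*
$$\Pr\big(w(M_t)\ge\mathrm{OPT}-\varepsilon r w_{\max}\big)\ge1-1/m.$$
*In particular, if all weights lie in $[1,\rho]$, annealing at a suitable fixed temperature finds a matching of weight at least $(1-\varepsilon)\mathrm{OPT}$ in $m^{O(\rho/\varepsilon)}$ steps, with probability at least $1-1/m$.*

*Proof.* Here $c_{\max}=(10m)^{5/\varepsilon}$. Take $\theta=1/r$ in Theorem 4.1. The hypothesis of Lemma 2.2 then holds with
$$s=\tfrac12(21r)^{-2r},\qquad \varphi=m^{-O(1/\varepsilon)}.$$
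Let $A$ consist of the matchings of weight less than $\mathrm{OPT}-\varepsilon rw_{\max}$. There are at most $(m+1)^r$ matchings, so $\pi(A)\le(m+1)^r(10m)^{-5r}$. The lemma gives
$$\Pr(M_t\in A)^2\le8\left(\frac{441\,r^2(m+1)}{(10m)^5}\right)^{r}\le\frac1{m^2}.$$
For the last assertion, note that $\mathrm{OPT}\ge r$ and replace $\varepsilon$ by $\varepsilon/\rho$. □

*Remark.* For unit weights and $\varepsilon<1/k$, a $(1-\varepsilon)$-approximation must find the hidden matching in the examples of § 4. So the exponent of $m$ must grow linearly in $1/\varepsilon$ for every oracle algorithm. □

## 6. Annealing and local search.

We now turn to arbitrary packing systems. Fix an integer $\rho\ge1$, and let $\mathcal C$ be a nonempty class of packing systems with weights in $\{1,\dots,\rho\}$.

A set $A\in\mathcal F$ is *$K$-optimal* if no $M\in\mathcal F$ with $|A\setminus M|\le K$ is heavier than $A$. Let $\alpha_K$ be the infimum of $w(A)/\mathrm{OPT}$ over all $K$-optimal sets in all instances of $\mathcal C$. This is nondecreasing in $K$, and its limit $\alpha$ is the *locality ratio* of $\mathcal C$.

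To *duplicate* an element is to replace it by several copies of the same weight, of which a feasible set may use at most one. A *schedule* is a nondecreasing sequence of inverse temperatures $\beta_t\in[0,\infty]$, one for each step. It may depend on the instance, but not on the course of the run.

**THEOREM 6.1.** *Let $\mathcal C$ have locality ratio $\alpha$, and let $\varepsilon>0$.*

(a) *There is a constant $C$ with the following property. On every instance in $\mathcal C$, annealing at a suitable fixed temperature visits a set of weight at least $(\alpha-\varepsilon)\mathrm{OPT}$ within $m^C$ steps, with probability at least $1-1/m$. The temperature depends on the instance only through $m$.*

(b) *Suppose $\mathcal C$ is closed under duplication, and let $C$ be any positive integer. There is a sequence of instances in $\mathcal C$, with $m\to\infty$, on which annealing under any schedule has probability $O(1/m)$ of visiting a set of weight at least $(\alpha+\varepsilon)\mathrm{OPT}$ within $m^C$ steps.*

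Part (a) is in the spirit of [20], where optimisation guarantees are proved for chains that need not mix. Blowing up elements in order to trap annealing is a device used for independent sets in [6].

*Proof.* (a) Choose $K\ge1$ with $\alpha_K\ge\alpha-\varepsilon$. Put
$$D=(\rho+1)K+1,\qquad N=(m+1)^D,\qquad \beta=\ln(2N).$$
Let $U$ be the set of states that are not $K$-optimal. For each $M\in U$, choose a heavier state $M^*$ obtained by at most $K$ deletions and at most $\rho K+1$ insertions. Any further insertions would be unnecessary, since weights are at least $1$. At most $N$ states lie within distance $D$ of a given state, so the map $M\mapsto M^*$ is at most $N$-to-one. Also $\pi(M^*)\ge2N\pi(M)$.

Let $S\subseteq U$ be nonempty. The states $M\in S$ with $M^*\in S$ have total measure at most $\pi(S)/2$. For each other $M\in S$, walk to $M^*$ by making the deletions first. This walk leaves $S$, and all its states have measure at least $(2N)^{-\rho K}\pi(M)$. Each transition lies on at most $N$ of the walks. By (1),
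$$\Phi(S)\ge\varphi:=\frac{(2N)^{-\rho K}}{4mN}.$$

By Lemma 2.1(a), the restriction of $P$ to $U$ has norm at most $1-\varphi^2/2$. The probability of remaining in $U$ for $t$ steps is therefore at most $\sqrt Z(1-\varphi^2/2)^t$. This falls below $1/m$ after polynomially many steps.

(b) Define
$$J=2\rho(C+1),\qquad k_0=0,\qquad k_i=2(Jk_{i-1}+C+1),\qquad K=k_J.$$
Since $\alpha_K\le\alpha$, some instance $\mathcal F_0$ in $\mathcal C$ has a $K$-optimal set $A$ with $w(A)<(\alpha+\varepsilon)\mathrm{OPT}$. Replace each element of $A$ by $n$ copies. The optimum is unchanged, and $m=\Theta(n)$. Implied constants may depend on $\mathcal F_0$, $C$ and $\rho$, but not on the schedule.

Forgetting the identities of the copies gives a Markov process on $\mathcal F_0$. Write $d(M)=|A\setminus M|$. At finite inverse temperature $\beta$, this process has the stationary measure
$$\nu_\beta(M)=n^{-d(M)}\exp\big(\beta(w(M)-w(A))\big).$$
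Moreover,
$$-\rho\,d(M)\le w(M)-w(A)\le0\qquad\text{whenever }d(M)\le K.\tag{7}$$

In any state $M\subsetneq A$, inserting a missing element of $A$ is $\Omega(n)$ times as likely as making any other change. So, except with probability $O(1/n)$, the process visits only subsets of $A$ until it reaches $A$. By (7), it is enough to show that $d$ then stays at most $K$.

Put $\delta=(\ln n)/(2\rho)$. For $1\le i\le J$, let *phase $i$* consist of the steps with $(i-1)\delta\le\beta_t<i\delta$. Suppose the process is in a state with $d\le k_{i-1}$ at some time in phase $i$. Follow it for the rest of the phase, killing it just after it first reaches $d=k_i$. Let $p_t$ be the resulting subprobability law, and consider
$$H_t=\max_{d(M)\le k_i}\ \frac{p_t(M)}{\nu_{\beta_t}(M)}.$$

Since $\beta_t\le(C+1)\ln n$, (7) shows that initially
$$H_t\le n^{(1+\rho(C+1))k_{i-1}}\le n^{Jk_{i-1}}.$$
A step at fixed $\beta$ does not increase this maximum, because $\nu_\beta$ is stationary. Raising $\beta$ by $\eta$ multiplies it by at most $\exp(\eta\rho k_i)$, again by (7). The schedule is monotone, so the product of these factors over the phase is at most $n^{k_i/2}$.

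States with $d=k_i$ have $\nu_\beta\le n^{-k_i}$. The probability of reaching one during the phase, within the time allowed, is therefore at most
$$m^C\,|\mathcal F_0|\,n^{Jk_{i-1}-k_i/2}=O(1/n).$$

Applying this to each phase in turn shows that $d\le K$ up to the end of phase $J$, except with probability $O(1/n)$. After that, $\beta_t\ge(C+1)\ln n$. The probability of any further deletion is at most $m^Cn^{-C-1}=O(1/n)$, and insertions do not increase $d$. □

*Remark.* The theorem converts known results on local search into results on annealing. For unweighted packing of sets of size $k\ge3$, with repeated sets allowed, Hurkens and Schrijver [13] showed that $\alpha=2/k$. This is therefore the exact threshold for polynomial-time annealing, although other polynomial-time algorithms approach $3/(k+1)$ [7]. For choosing as many disjoint discs as possible from a given family in the plane, $\alpha=1$ [4], so annealing is an approximation scheme. □

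## 7. Further remarks and open problems.

(i) The main question left open is whether the factor $\exp(-15\theta r)$ can be removed from Theorem 4.1. This would give a fully polynomial scheme for the number of matchings in every matroid. Our proof loses the factor in guessing which pairs of $M$ came from which endpoint. In a graph, the alternating components supply that information.

(ii) The paths of Theorem 3.1 may be long, and their construction solves intractable optimisation problems. Neither point matters for conductance. It would nevertheless be interesting to know whether paths of polynomial length always exist.

(iii) The relative guarantee in Theorem 5.1 needs weights of bounded ratio. Does a natural cooling schedule give an approximation scheme for arbitrary weights?

(iv) The proof of Theorem 6.1(b) uses the monotonicity of the schedule. Can repeated reheating beat the locality ratio on a natural class of instances closed under duplication?
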